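\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[An Elementary Proof of Driscoll's Theorem in RKBS]{An Elementary Proof of Driscoll's Theorem in Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Karvonen and S\o rensen characterized the separable reproducing kernel Banach spaces that carry a given centered Gaussian process in terms of \(\gamma\)-radonifying embeddings.
We give a short, self-contained proof of their theorem.
One symmetrization inequality for finite-dimensional distributions takes the place of the zero--one law, the descriptive set theory, and the structure theory of Gaussian measures used in the earlier proof.
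\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Consider a centered Gaussian process \(\xi=(\xi_t)_{t\in T}\), indexed by an arbitrary non-empty set and defined on a probability space \((\Omega,\mathcal A,\mu)\).
Write \(K\) for its covariance function and \(H(K)\) for the Hilbert space with reproducing kernel \(K\).
One would like to read off from \(K\) which function spaces can contain the paths of \(\xi\).
The space \(H(K)\) itself is too small unless its dimension is finite \cite{parzen,kallianpurA,lepage}.

For a second reproducing kernel Hilbert space, Driscoll \cite{driscoll} found that the deciding condition is that \(H(K)\) embed into it by a Hilbert--Schmidt operator.
His continuity hypotheses were removed by Luki\'c and Beder \cite{lukic}.
Karvonen and S\o rensen \cite[Theorem~1.1]{ks} recently obtained the following version for Banach spaces.

\begin{theorem}[Karvonen--S\o rensen] \label{thm:main}
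Suppose that \((\Omega,\mathcal A,\mu)\) is complete and that \(X\subseteq\R^T\) is a separable reproducing kernel Banach space.
\begin{enumerate}
\item When \(H(K)\) is contained in \(X\) with \(\gamma\)-radonifying inclusion map \(\iota\), some centered Gaussian random element \(\eta:\Omega\to X\) satisfies \(\mu(\eta_t=\xi_t)=1\) for each \(t\in T\).
\item In every other case, \(\mu(\{\omega\in\Omega:\xi(\cdot,\omega)\in X\})=0\).
\end{enumerate}
\end{theorem}

The difficulty lies in the second, or ``zero'', part.
The proof in \cite{ks} restricts the process to countable determining sets and uses Kuratowski's theorem on injective Borel images to make the restricted spaces measurable.
Kallianpur's zero--one law \cite{kallianpurB} raises positive probability to probability one.
The resulting Borel measures are recognized as Gaussian through their rotation invariance; the Krein--\v Smulian theorem is an alternative for this step \cite[Lemma~A.4]{rademacher}.
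The theory of covariance operators, the It\^o--Nisio theorem, and the series characterization of \(\gamma\)-radonifying operators then lead to the conclusion.

The proof given here needs none of these results, and its zero part constructs no measure on \(X\).
If the paths lie in \(X\) with positive outer probability, then there are compact sets \(C\subseteq X\) of arbitrarily small diameter for which the numbers
\[
p_S=\mu(\xi|_S\in C|_S),\qquad S\subseteq T\text{ finite},
\]
have a positive infimum \(p\).
We show that
\begin{equation} \label{eq:intro}
\mu\Big(\sqrt2\sum_{k=1}^n g_kh_k\in C-C\Big)\ge\Big(\frac{p}{p_R}\Big)^2
\end{equation}
whenever \(h_1,\dots,h_n\) are orthonormal in \(H(K)\) and vanish on the finite set \(R\), the \(g_k\) being independent standard Gaussian variables.
The choice \(R=\emptyset\) gives \(H(K)\subseteq X\).
A set \(R\) that nearly attains the infimum makes the right-hand side close to one, and this gives a finite-rank approximation of \(\iota\) in the \(\gamma\)-norm.

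Our contribution is the inequality \eqref{eq:intro} and this use of it; the ingredients are classical.
The set \(C\) comes from Ulam's proof of tightness, run with an outer measure as in Choquet's capacitability argument \cite{choquet}.
The infimum \(p\) is familiar from Prokhorov's criterion for cylindrical measures \cite{schwartz}.
Bounding a concentration function by symmetrization is a standard device, and raising a probability by conditioning on finitely many coordinates is the idea behind the zero--one laws of Kolmogorov and L\'evy.
The ``one'' part is the usual construction of a Gaussian element from an isonormal process \cite{neerven}.

The smallness of Gaussian sums that we extract from \eqref{eq:intro} is the condition defining the measurable norms of Gross \cite{gross}.
When a Gaussian measure on \(X\) is already given, its necessity goes back to Dudley, Feldman, and Le~Cam \cite{dfl}.
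For proofs of that fact through the convergence of Gaussian series, see \cite[Theorem~3.9.6]{bogachev} and \cite[Theorem~3.2]{tubaro}.

\section{Preliminaries}
\label{sec:preliminaries}

This section fixes notation.
The probability space need not be complete unless we say so.
We write \(\E\) for expectation, and \(\{\xi\in E\}\) for the possibly non-measurable set of those \(\omega\) whose path \(\xi(\cdot,\omega)\) belongs to \(E\subseteq\R^T\).

The \emph{outer measure} of \(U\subseteq\Omega\) is \(\mu^*(U)=\min\{\mu(B):U\subseteq B\in\mathcal A\}\).
It is countably subadditive, and for arbitrary sets
\begin{equation} \label{eq:outer}
U_j\uparrow U\quad\Longrightarrow\quad\mu^*(U_j)\uparrow\mu^*(U).
\end{equation}
Indeed, if \(B_j\) attains the minimum for \(U_j\), then \(\liminf_jB_j\) contains \(U\) and has measure at most \(\lim_j\mu^*(U_j)\).

We abbreviate \(H=H(K)\).
The functions \(K(\cdot,t)\) span a dense subspace of \(H\), and \((h,K(\cdot,t))=h(t)\) for \(h\in H\).
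The assignment \(K(\cdot,t)\mapsto\xi_t\) preserves inner products, so it extends to a linear isometry \(W:H\to L^2(\mu)\), the \emph{Lo\`eve isometry}.
Thus
\begin{equation} \label{eq:loeve}
WK(\cdot,t)=\xi_t,\qquad \E[\xi_t\,Wh]=h(t).
\end{equation}
Each \(Wh\) is an \(L^2\)-limit of centered Gaussian variables and is therefore centered Gaussian.
By linearity, these variables are jointly Gaussian.
In particular, \(W\) turns an orthonormal system into independent standard Gaussian variables.

A measurable map \(\eta\) from \(\Omega\) to a separable Banach space \(X\) is a \emph{centered Gaussian random element} if \(f(\eta)\) is centered Gaussian, possibly degenerate, for each \(f\in X^*\).

\section{Gaussian Sums}
\label{sec:sums}

In this section \(X\) is any real Banach space, and \(g_1,g_2,\dots\) are independent standard Gaussian variables.
We record the definition of \(\gamma\)-radonifying operators and prove two standard facts about finite sums; see \cite{hytonen,neerven} for background.

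\begin{definition} \label{def:gamma}
For a linear map \(A:H\to X\), put
\begin{equation} \label{eq:gamma}
\|A\|_\gamma^2=\sup\,\E\Big\|\sum_{k=1}^n g_kAh_k\Big\|^2,
\end{equation}
the supremum being over all finite orthonormal systems \((h_k)\) in \(H\).
The map \(A\) is \emph{\(\gamma\)-radonifying} if \(\|A-A_n\|_\gamma\to0\) for some bounded finite-rank operators \(A_n\).
\end{definition}

The \(\gamma\)-norm dominates the operator norm.
By Bessel's inequality it is finite for bounded operators of rank one, and hence for all \(\gamma\)-radonifying operators.
The definition thus agrees with the one in \cite{ks}.

\begin{lemma} \label{lem:projection}
If \(A\) vanishes on a finite-dimensional subspace \(G\subseteq H\), then it suffices in \eqref{eq:gamma} to consider systems contained in \(G^\perp\).
\end{lemma}
\begin{proof}
Extend a given system \((h_k)\) to an orthonormal basis of \(F=G+\operatorname{span}(h_k)\).
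This adds an independent centered term to the sum, so by Jensen's inequality the expectation does not decrease.
The standard Gaussian distribution on the Euclidean space \(F\) is the same in every orthonormal basis.
We may therefore pass to a basis made up of bases of \(G\) and \(F\cap G^\perp\), and the vectors in \(G\) contribute nothing.
\end{proof}

The next fact is usually derived from the Kahane--Khintchine inequality.
For finite sums, comparison with an independent copy, in the spirit of Fernique \cite{fernique}, proves it directly.

\begin{lemma} \label{lem:moment}
Let \(Y=\sum_{k=1}^n g_kx_k\) with \(x_k\in X\).
If \(\|Y\|>\epsilon\) has probability at most \(1/36\), then \((\E\|Y\|^2)^{1/2}\le6\epsilon\).
\end{lemma}
\begin{proof}
The moments \(m_j=\E\|Y\|^j\) are finite.
If \(Y'\) is an independent copy of \(Y\), then \(Y-Y'\) is distributed as \(\sqrt2\,Y\).
Hence
\[
2\sqrt2\,m_3\le\E(\|Y\|+\|Y'\|)^3=2m_3+6m_1m_2,
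\]
so that \(m_3\le9m_1m_2\).
The Cauchy--Schwarz inequality gives both \(m_2^2\le m_1m_3\le9m_1^2m_2\) and \(m_1\le\epsilon+\sqrt{m_2}/6\).
Therefore \(\sqrt{m_2}\le3m_1\le3\epsilon+\sqrt{m_2}/2\).
\end{proof}

\section{Compact Sets in Reproducing Kernel Banach Spaces}
\label{sec:rkbs}

From now on \(X\) is a separable \emph{reproducing kernel Banach space}: a linear subspace of \(\R^T\) with a complete separable norm for which every evaluation \(\delta_t:x\mapsto x(t)\) is continuous.
The letters \(R\) and \(S\) always stand for finite subsets of \(T\), and \(\pi_S\) denotes restriction to \(S\).
The map \(\pi_S:X\to\R^S\) is continuous, so it sends compact sets to compact sets.

\begin{definition}
For a non-empty compact set \(C\subseteq X\), put
\[
p_S(C)=\mu(\pi_S\xi\in\pi_SC),\qquad p(C)=\inf_Sp_S(C).
\]
The empty set is allowed as \(S\), with \(p_\emptyset(C)=1\).
\end{definition}

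The first lemma does not use that \(\xi\) is Gaussian.

\begin{lemma}[Tightness] \label{lem:compact}
Suppose that \(\mu^*(\xi\in X)>0\).
For each \(\epsilon>0\) there is a non-empty compact set \(C\subseteq X\) of diameter at most \(\epsilon\) with \(p(C)>0\).
\end{lemma}
\begin{proof}
Countably many closed balls of any given positive radius cover \(X\).
By subadditivity, some closed ball \(E_0\) of radius \(\epsilon/2\) satisfies \(\mu^*(\xi\in E_0)>c\) for some \(c>0\).
Using \eqref{eq:outer}, define \(E_n\) recursively as the intersection of \(E_{n-1}\) with a finite union of closed balls of radius \(1/n\), chosen so that still \(\mu^*(\xi\in E_n)>c\).
Let \(C=\bigcap_nE_n\).

Any sequence with \(x_n\in E_n\) is totally bounded, so it has a convergent subsequence.
The limit lies in \(C\), because the \(E_n\) are closed and decreasing.
In particular, \(C\) is non-empty and compact.
Moreover, the closed sets \(\overline{\pi_SE_n}\) decrease to \(\pi_SC\): given \(y\) in all of them, choose \(x_n\in E_n\) with \(\pi_Sx_n\to y\) and pass to a convergent subsequence.
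Consequently, for every \(S\),
\[
p_S(C)=\lim_{n\to\infty}\mu\big(\pi_S\xi\in\overline{\pi_SE_n}\big)\ge\inf_n\mu^*(\xi\in E_n)\ge c.\qedhere
\]
\end{proof}

We come to the inequality \eqref{eq:intro}.
The functions \(h_k\) in it are not assumed to belong to \(X\).

\begin{lemma}[Symmetrization] \label{lem:key}
Let \(C\subseteq X\) be non-empty and compact with \(p(C)>0\).
Let \(h_1,\dots,h_n\) be orthonormal in \(H\) and vanish on \(R\), and put \(Y=\sum_kg_kh_k\), where \(g_k=Wh_k\).
Then
\[
\mu\big(\sqrt2\,Y\in C-C\big)\ge\Big(\frac{p(C)}{p_R(C)}\Big)^2.
\]
\end{lemma}
\begin{proof}
Let \(D=C-C\), which is compact, and let \(Z=\xi-Y\).
Fix \(S\supseteq R\).
By \eqref{eq:loeve}, \(\E[Z_tg_k]=h_k(t)-h_k(t)=0\), so the jointly Gaussian vectors \(\pi_SZ\) and \(\pi_SY\) are independent.
Thus
\[
p_S(C)=\E\,\varphi(\pi_SZ),\qquad\text{where}\quad\varphi(z)=\mu(z+\pi_SY\in\pi_SC),\quad z\in\R^S.
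\]
Let \(Y'\) be an independent copy of \(Y\), on a product space.
If \(z+\pi_SY\) and \(z+\pi_SY'\) both lie in \(\pi_SC\), then \(\pi_S(Y-Y')\in\pi_SD\).
Since \(Y-Y'\) is distributed as \(\sqrt2\,Y\), we get
\[
\varphi(z)^2\le q_S:=\mu\big(\sqrt2\,\pi_SY\in\pi_SD\big)\qquad\text{for all }z\in\R^S.
\]
As \(Y\) vanishes on \(R\), we have \(\pi_RZ=\pi_R\xi\), and \(\varphi(z)=0\) unless \(\pi_Rz\in\pi_RC\).
Hence \(\varphi(\pi_SZ)\) vanishes outside an event of probability \(p_R(C)\), and
\begin{equation} \label{eq:finite}
p(C)\le p_S(C)\le p_R(C)\sqrt{q_S}.
\end{equation}

It remains to let \(S\) grow.
Suppose that \(y\in\R^T\) satisfies \(\pi_Sy\in\pi_SD\) for all \(S\supseteq R\).
The compact sets \(\{x\in D:\pi_Sx=\pi_Sy\}\) then have the finite intersection property, so \(y\in D\).
It follows that the closed sets
\[
F_S=\Big\{a\in\R^n:\sqrt2\sum_ka_k\pi_Sh_k\in\pi_SD\Big\},\qquad S\supseteq R,
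\]
which shrink as \(S\) grows, have intersection \(F=\{a:\sqrt2\sum_ka_kh_k\in D\}\).
Since \(\R^n\) is second countable, \(F\) is already the intersection along some increasing sequence \((S_j)\).
So \(\{\sqrt2\,Y\in D\}\) is an event of probability \(\lim_jq_{S_j}\), and \eqref{eq:finite} finishes the proof.
\end{proof}

\section{Driscoll's Theorem}
\label{sec:driscoll}

We prove the two parts of Theorem~\ref{thm:main} in turn.
The first needs only Definition~\ref{def:gamma} and the Lo\`eve isometry.

\begin{theorem} \label{thm:one}
If \(H\subseteq X\) and the inclusion \(\iota\) is \(\gamma\)-radonifying, then some centered Gaussian random element \(\eta:\Omega\to X\) satisfies \(\mu(\eta_t=\xi_t)=1\) for each \(t\in T\).
\end{theorem}
\begin{proof}
Take bounded finite-rank operators \(A_n\) with \(\|\iota-A_n\|_\gamma\to0\).
Choose finite orthonormal systems \(B_1\subseteq B_2\subseteq\cdots\) such that the span of \(B_n\) contains \((\ker A_n)^\perp\), and set
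\[
\eta_n=\sum_{h\in B_n}(Wh)\,A_nh.
\]
For \(m\le n\) the operator \(A_m\) vanishes on \(B_n\setminus B_m\), whence \(\E\|\eta_n-\eta_m\|^2\le\|A_n-A_m\|_\gamma^2\).
So \(\eta_n\) converges in \(L^2(\Omega;X)\) to some \(\eta\).

For \(f\in X^*\), the vector \(A_n^*f\) lies in \((\ker A_n)^\perp\), and therefore
\[
f(\eta_n)=\sum_{h\in B_n}(h,A_n^*f)\,Wh=WA_n^*f.
\]
Since \(A_n\to\iota\) in operator norm, \(f(\eta)=W\iota^*f\) almost surely.
Thus \(\eta\) is centered Gaussian.
The reproducing property says that \(\iota^*\delta_t=K(\cdot,t)\), so the choice \(f=\delta_t\) gives \(\eta_t=\xi_t\) almost surely.
\end{proof}

\begin{theorem} \label{thm:zero}
If \(\mu^*(\xi\in X)>0\), then \(H\subseteq X\) and the inclusion \(\iota\) is \(\gamma\)-radonifying.
\end{theorem}
\begin{proof}
Fix \(\epsilon>0\) and take \(C\) from Lemma~\ref{lem:compact}.
For a unit vector \(h\in H\), Lemma~\ref{lem:key} with \(R=\emptyset\) shows that \(\sqrt2\,(Wh)h\in C-C\subseteq X\) with positive probability.
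As \(Wh\neq0\) almost surely, \(h\in X\).
Hence \(H\subseteq X\).

Since \(p(C)\) is the infimum of the numbers \(p_R(C)\) and is positive, we can choose \(R\) with \((p(C)/p_R(C))^2\ge35/36\).
Let \(P\) be the orthogonal projection of \(H\) onto \(G=\operatorname{span}\{K(\cdot,t):t\in R\}\).
The functions in \(G^\perp\) vanish on \(R\), and the elements of \(C-C\) have norm at most \(\epsilon\).
By Lemma~\ref{lem:key}, every finite orthonormal system \((h_k)\) in \(G^\perp\) therefore satisfies
\[
\mu\Big(\Big\|\sum_k(Wh_k)h_k\Big\|_X>\epsilon\Big)\le\frac1{36}.
\]
Lemmas~\ref{lem:projection} and~\ref{lem:moment} now give \(\|\iota-\iota P\|_\gamma\le6\epsilon\).
The operator \(\iota P\) is bounded and of finite rank because \(G\) is finite-dimensional, and \(\epsilon\) was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(1) is Theorem~\ref{thm:one}.
In the situation of part~(2), Theorem~\ref{thm:zero} forces \(\mu^*(\xi\in X)=0\).
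On a complete probability space this means that \(\{\xi\in X\}\) is measurable and has measure zero.
\end{proof}

\begin{remark}
The converse of Theorem~\ref{thm:one}, included in \cite[Theorem~5.6]{ks}, follows as well.
A modification of \(\xi\) with values in \(X\) is a centered Gaussian process with covariance function \(K\), and Theorem~\ref{thm:zero} applies to it.
\end{remark}

Taking \(X=H\) recovers the separable case of the result mentioned at the outset, as in \cite{ks}.

\begin{corollary}[Parzen]
If \(H(K)\) is separable and of infinite dimension, then \(\mu^*(\xi\in H(K))=0\).
\end{corollary}
\begin{proof}
Otherwise Theorem~\ref{thm:zero} would make the identity of \(H(K)\) a limit of finite-rank operators in operator norm, and hence compact.
\end{proof}

\end{document}
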